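# Learning Two Invertible Dictionaries from Fewer Samples than Atoms: Polynomial-Time Recovery from Noiseless Random Low Rank Sparse Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low rank two-way sparse coding, each data matrix has the form $LYWR^T$. The dictionaries $L,R$ are shared, and the sparse factors $Y,W$ have inner dimension $k$. Existing sample complexity bounds for this model scale with the number of dictionary entries and barely depend on $k$, and its alternating solver has no recovery guarantee. We study noiseless samples with independent random factors and arbitrary invertible dictionaries having $n$ atoms in total.

Suppose that a sample uses about $r\ge k$ atoms of each dictionary, and on average at most a quarter of them. We show that exact recovery takes $\tilde\Theta(n/k)$ samples. We give a polynomial-time algorithm that needs $\tilde O(n/k+r^2/k^2)$ samples, which is optimal up to logarithms when $k\ge r^2/n$.

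For dictionaries of equal size, we also treat Bernoulli–Gaussian factors of any rank, and unfactored Bernoulli–Gaussian codes, with $w\ge1$ nonzeros per column on average. If the density of the code is below an inverse polylogarithm, $\tilde O(n/k+w^2)$ samples give recovery to any accuracy in polynomial time. For $k$ proportional to $n$ and polylogarithmic $w$, this is polylogarithmically many samples.

## I. Introduction

Two-way sparse coding represents a matrix signal as $X=LZR^T$, with one dictionary for each mode and a sparse code $Z$. Ma, Magner, McNeil and Bogdanov [1] proposed learning $L$ and $R$ while restricting the code to a product $Z=YW$ of two thin sparse matrices. They posed a statistical problem, to determine how the rank $k$ affects the number of samples needed, and an algorithmic problem, to find the dictionaries.

Their analysis is distribution-free. For square dictionaries with $P$ and $Q$ atoms, their bounds have order $P^2+Q^2$ up to logarithms, whatever the rank. Their solver, AODL, comes with a statement about convergence of objective values, but none about finding the right dictionaries. Their experiments suggest that much more is true: AODL recovers planted dictionaries with 1300 entries from 100 samples.

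We address both problems for noiseless samples with random factors, including the type of factors used in those experiments. In this setting the rank has a polynomial effect on the sample complexity, and efficient recovery can succeed with far fewer samples than atoms.

Two obstacles are specific to matrix samples. First, a sample does not reveal the sparse combinations $LY$. It reveals them only after mixing by the unknown matrix $WR^T$, which changes from sample to sample. At large rank every observed column can be dense in $L$. Second, the dictionaries must be whitened jointly, because an ill-conditioned $R$ can make every sample look like a rank-one matrix.

Our contributions, all for invertible dictionaries and noiseless random codes, are the following. We write $n=P+Q$.

- **Sample complexity:** If a sample uses on average at most a quarter of the atoms, $\tilde\Theta(n/k)$ samples are necessary and sufficient for exact recovery (Theorem 3).
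- **Efficient exact recovery:** In the same setting, with about $r$ active atoms per dictionary, $\tilde O(n/k+r^2/k^2)$ samples suffice in polynomial time (Theorem 1). No initialization is needed, and the sample count does not depend on the condition numbers.
- **Polylogarithmically many samples:** For $P=Q$ we cover Bernoulli–Gaussian codes in which every sample may use every atom (Theorem 2). At rank proportional to $n$, with polylogarithmically many nonzeros per column, polylogarithmically many samples give arbitrary accuracy.

## II. Related Work

**Two-way sparse coding.** Low rank codes over fixed dictionaries were introduced in [2], and learned separable dictionaries in [3]. Theory for Kronecker-structured dictionaries includes minimax lower bounds [4] and local identifiability with polynomially many samples [5], [6]. We know of no published polynomial-time algorithm with a global recovery guarantee for these models from fewer samples than atoms. For a known dictionary, high rank is known to help joint sparse recovery [7].

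**Dictionary learning from vectors.** Spielman, Wang and Wright [8] recover an invertible dictionary at sparsity up to order $\sqrt n$. The sample count was later reduced to $O(n\log n)$ [9]–[11]. Linear sparsity is handled with polynomially many samples in [12], [13]. For independent component analysis, Auddy and Yuan [14] locate the threshold for low-degree methods at about $n^2$ samples. Any method for vector samples needs at least $n$ of them. Our subject is growing $k$, where that floor disappears.

**Techniques.** We build on several known ideas.

- Viewing fourth moments as an operator on matrices goes back to work on blind source separation [15].
- Novikov and White [16] use a correlation-weighted covariance to estimate the span of the atoms active in a sample. One round of our Stage II is a matrix-sample analogue.
- Gaussian rounding is standard in tensor decomposition; see [13].
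- Stage I is the flip-flop, or operator scaling, iteration. It was analyzed through spectral gaps in [17], [18].
- Stage III is a group version of the convex program and selection rule of [8]. We analyze it with a least squares dual certificate [19].
- The refinement in Section VII uses fresh samples in each round, as in [20].

The main new step is Proposition 1. It controls an iterated fourth-moment map in spectral norm when there are fewer samples than atoms.

## III. Preliminaries

**Notation.** We assume that $n$ exceeds an absolute constant. The Euclidean and spectral norms are written $\|\cdot\|$. For a $P\times P$ matrix $M$, its diagonal, off-diagonal and symmetric parts are $\operatorname{diag}M$, $\operatorname{off}M$ and $\operatorname{sym}M$. We set $\Pi M=M-(\operatorname{tr}M/P)I$.

We write $x\lesssim y$ or $x=\tilde O(y)$ if $x\le y\log^Cn$ for an absolute constant $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\log^2n)$. Union bounds over polynomially many such events are implicit.

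**Bernstein's inequality.** Let $\Xi_j$ be independent centered $d_1\times d_2$ matrices with $\|\Xi_j\|\le b$. Suppose that $\|\sum\mathbb E\,\Xi_j\Xi_j^T\|$ and $\|\sum\mathbb E\,\Xi_j^T\Xi_j\|$ are at most $\sigma^2$. Then [21, Theorem 1.6]
$$\Pr\Big(\big\|\sum\Xi_j\big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big).$$
In polynomial dimensions, and without the centering assumption, this gives
$$\Big\|\sum(\Xi_j-\mathbb E\,\Xi_j)\Big\|\lesssim\sigma+b\quad\text{w.o.p.}\tag{1}$$

We also use (1) when $\|\Xi_j\|\le b$ holds only w.o.p. We then discard each summand on its exceptional event and compute $\sigma$ after this truncation. In all such uses the moments of the summands, their number and $1/b$ are polynomially bounded, so the mean changes negligibly.

**Boosting.** Suppose an estimator is within $\epsilon$ of its target with probability at least $0.9$. Run $\lceil\log^2n\rceil$ independent copies, and return the copy with the smallest surrounding ball that contains a majority of the copies. W.o.p. a majority are within $\epsilon$ of the target, and then the result is within $3\epsilon$ (see [22]).

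## IV. Problem formulation and sample complexity

### A. Problem formulation

Let $L\in\mathbb R^{P\times P}$ and $R\in\mathbb R^{Q\times Q}$ be unknown and invertible. We observe independent samples
$$X_s=LZ_sR^T,\qquad Z_s=Y_sW_s,\qquad s=1,\dots,S,$$
where $Y_s\in\mathbb R^{P\times k}$ and $W_s\in\mathbb R^{k\times Q}$ are independent copies of $Y$ and $W$.

**Definition 1 (Random sparse factor).** Let $k\le r\le P$. A random $P\times k$ matrix is an *$r$-factor* if its rows are i.i.d. copies of a vector $y$ that has the same law as $-y$ and satisfies
$$\mathbb E\,yy^T=I_k/P,\qquad\Pr(y\ne0)\le r/P,\qquad\|y\|^2\le(k/r)\log^2n.$$

So $r$ bounds the expected number of active atoms. The overall scale is immaterial, since it can be absorbed into $L$. There are two main examples.

- *Row-sparse factors.* A row is $\mathcal N(0,I_k/r)$ with probability $r/P$, and zero otherwise.
- *Bernoulli–Gaussian factors* $\mathrm{BG}(\theta)$, with $\theta P\ge1$. Each entry is independently $\mathcal N(0,1/(\theta P))$ with probability $\theta$, and zero otherwise. We may take $r=k\theta P$ if $k\theta\le1/4$, and $r=P$ otherwise.

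In both examples the norm bound holds w.o.p. For the second, use $\Pr(\theta P\|y\|^2>x)\le e^{k\theta-x/4}$. Conditioning each row on half the bound and rescaling negligibly gives an $r$-factor. This changes the law of the data negligibly, so results for $r$-factors apply to both examples.

An estimate $\hat L$ is *$\epsilon$-accurate* if, after permuting and rescaling its columns, $\|L^{-1}\hat L_i-e_i\|\le\epsilon$ for all $i$. Recovery is *exact* if $\epsilon=0$. The same definitions apply to $R$.

> **Main algorithmic problem:** Recover $L$ and $R$ in polynomial time from few samples.
>
> **Main statistical problem:** Determine how many samples exact recovery requires, as a function of $k$.

Algorithms are given the model parameters and a bound $\chi$ on the condition number of $L$. *Polynomial time* means polynomial in $n$ and $\log\chi$, in real arithmetic. We treat eigendecomposition and semidefinite programming, including second-order cone programming, as exact polynomial-time primitives.

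### B. Sample complexity upper bounds

**Theorem 1 (Efficient exact recovery).** *There is an absolute constant $C$ with the following property. Let $Y$ be an $r_L$-factor and $W^T$ an $r_R$-factor, with $r_L\le P/4$ and $r_R\le Q/4$. If*
$$S\ge\Big(\frac{P+Q}{k}+\frac{r_L^2+r_R^2}{k^2}\Big)\log^Cn,$$
*then a polynomial-time algorithm recovers every invertible pair $L,R$ exactly, with probability at least $1-1/n$.*

For example, take $P=Q$, rank $P^{1/2}$ and $P^{3/4}$ active atoms. Then $\tilde O(P^{1/2})$ samples suffice to recover $2P^2$ dictionary entries.

Theorem 1 needs most atoms to be idle in each sample. The next result does not. It also covers codes with no rank constraint.

**Theorem 2 (Entrywise sparse codes of any rank).** *Let $P=Q$, let $L,R$ be invertible, and let $1/P\le\theta\le1/4$. Consider either of these models:*

- *(F) $Z=YW$, where $k\le P$ and $Y,W^T$ are $\mathrm{BG}(\theta)$. Put $\rho=k\theta^2$.*
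- *(U) $Z$ itself is $\mathrm{BG}(\theta)$. Put $k=P$ and $\rho=\theta$.*

*The following hold with probability at least $1-1/n$.*

*(a) For $\epsilon\in[1/n,1/10]$, a polynomial-time algorithm finds $\epsilon$-accurate estimates of both dictionaries from $\tilde O\big((P/k+\theta^2P^2)/\epsilon^2\big)$ samples.*

*(b) If $\rho\le\log^{-C}n$ for a suitable absolute constant $C$, then $\tilde O(P/k+\theta^2P^2)$ samples suffice for every $\epsilon>0$. The running time is also polynomial in $\log(1/\epsilon)$.*

Here $\rho$ bounds the density of $Z$. With $k=P$ and $\theta P=\log^2n$, part (b) uses polylogarithmically many samples, although w.o.p. no code has a zero row or column.

### C. Sample complexity lower bound

**Theorem 3 (Optimal dependence on the rank).** *Assume the hypotheses of Theorem 1 on $Y$ and $W$. If $S<\max\{P,Q\}/k$, then for every algorithm there are invertible dictionaries that it recovers exactly with probability zero. Conversely, with unrestricted running time, $\tilde O((P+Q)/k)$ samples suffice for exact recovery with probability at least $1-1/n$.*

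Hence Theorem 1 is optimal up to logarithms whenever $k\ge\max\{r_L,r_R\}^2/n$. These results do not conflict with the lower bound of [1], which concerns noisy samples with $k=1$.

## V. DEDL: Dictionary learning by diagonal extraction

We split the samples into polylogarithmically many batches of size $B$, and every step uses new batches. Stages II and III are described for $L$. For $R$, transpose the samples.

**Stage I: Balancing.** On one batch, start from $G_L=I$ and alternate the updates
$$G_R\leftarrow\Big(\frac Q{Bk}\sum_sX_s^TG_LX_s\Big)^{-1},\qquad G_L\leftarrow\Big(\frac P{Bk}\sum_sX_sG_RX_s^T\Big)^{-1}.$$
Perform $O(\log n\cdot\log(n\chi))$ updates, ending with $G_R$. Replace every later sample by $G_L^{1/2}X_sG_R^{1/2}$. This change of coordinates is undone at the end.

**Stage II: Diagonal extraction.** One *round* acts on a symmetric matrix $\mathsf M$ and uses three batches. Let $\mathsf A_1,\mathsf A_2$ be the averages of $X_sX_s^T$ over the first two. Summing over the third, compute
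$$\begin{aligned}
\mathsf M^\circ&=\mathsf M-P^{-1}\operatorname{tr}(\mathsf A_1^{-1}\mathsf M)\,\mathsf A_1,\qquad
\mathsf H=\operatorname{sym}(\mathsf A_1^{-1}\mathsf M^\circ\mathsf A_2^{-1}),\\
\mathsf M&\leftarrow\frac1B\sum_sX_sX_s^T\,\mathsf H\,X_sX_s^T-\mathsf M^\circ.
\end{aligned}\tag{2}$$
The *extractor* $\mathcal F$ takes a seed vector $\mathsf v$, runs $J=\lceil12\log n\rceil$ rounds from $\mathsf v\mathsf v^T$, and boosts the result in spectral norm. The same batches serve all seeds. In the unknown basis $L$, the extractor keeps the diagonal of its input, up to scale and shift, and erases the rest.

With two independent extractors $\mathcal F_1,\mathcal F_2$, we form a list of candidate atoms.

1. For each sample of a new batch, compute $\mathcal F_1(X_sg_s)$, where $g_s$ is standard Gaussian.
2. For each resulting matrix and each $j\le P$, let $U$ be the span of its top $j$ eigenvectors.
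3. For each such $U$, draw $n^2$ standard Gaussian vectors $\mathsf v\in U$, and list the top eigenvector of each $\mathcal F_2(\mathsf v)$.

**Stage III: Exact rounding.** On a new batch, solve for every candidate $\hat l$
$$\min_h\sum_s\|X_s^Th\|\quad\text{s.t.}\quad\langle h,\hat l\rangle=1.\tag{3}$$
On a last batch, count for each solution $h$ the samples with $X_s^Th\ne0$. Keep the $P$ pairwise nonproportional solutions with the smallest counts. They are the rows of $\hat L^{-1}$.

**Limitations.** We do not treat noise or overcomplete dictionaries, and we do not analyze AODL itself. We do not prove that the term $r^2/k^2$ is necessary for efficient algorithms. The logarithmic factors and the running time are not optimized.

## VI. Proof of Theorem 1

Omitted proofs of lemmas are in the Appendix. Write $r=r_L$ and
$$p=\frac rP,\quad d=\frac rk,\quad\tau=\frac kP=\frac pd,\quad\omega=\max\Big\{p,\frac1d\Big\},\quad m=\omega P,\quad t=\frac B{\max\{d^2,P/k\}}.$$
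Then $r\le m\le P$ and $B\tau=t\omega d\ge t$. Throughout, $B\le n^{O(1)}$, and $t$ is at least a large power of $\log n$. Everything up to and including Proposition 1 holds for all $r_L\le P$ and $r_R\le Q$. It also holds for $W=I$ when $k=P=Q$.

By (1), for each fixed $u$, w.o.p.
$$\|Y\|,\|W\|\lesssim1,\qquad\|Y^Tu\|\lesssim\|u\|/\sqrt d,\qquad Y\text{ has }\tilde O(r)\text{ nonzero rows}.\tag{4}$$

**Lemma 1 (Balancing).** *Suppose $Bk/n$ exceeds a large power of $\log n$. After Stage I and a transfer of a scalar between the dictionaries, w.o.p.*
$$\|L^TL-I\|,\ \|R^TR-I\|\lesssim\sqrt{n/(Bk)},\qquad\operatorname{tr}R^TR=Q.$$

The later stages are equivariant in law under rotations. We therefore condition on Stage I and assume $\|L-I\|,\|R-I\|\lesssim\sqrt{n/(Bk)}$. Put
$$K=WR^TRW^T,\qquad A=YKY^T,$$
so that $XX^T=LAL^T$. The matrix $K$ is independent of $Y$, has $\mathbb E\operatorname{tr}K=k$, and has $\|K\|\lesssim1$ w.o.p. Hence $\mathbb EA=\tau I$, and (1) gives
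$$\Big\|\frac1{B\tau}\sum_sA_s-I\Big\|\lesssim(B\tau)^{-1/2}\quad\text{w.o.p.}\tag{5}$$

**Lemma 2 (Mean of one round).** *Let $T=\mathbb E(\operatorname{tr}K)^2/P^2$ and*
$$\gamma=\mathbb E\|K\|_F^2/P^2,\qquad\alpha=\mathbb E(y^TKy)^2-\gamma-\tau^2,\qquad\beta=T+\gamma-\tau^2\ge0.$$
*For symmetric $H$,*
$$\mathbb E\,AHA-\tau^2H=\alpha\operatorname{diag}H+\beta\operatorname{off}H+\gamma\operatorname{tr}(H)I.$$
*If $p\le1/4$, the following condition holds with $\nu=1/2$:*
$$\beta\le\tfrac23\alpha,\qquad\alpha\ge\nu\tau^2/p.\tag{6}$$

To control fluctuations we use a norm adapted to seeds with about $m$ large coordinates. Let $\mu(M)$ be the smallest number such that:

- every entry of $M$ has absolute value at most $\mu(M)$;
- every row, every column and the diagonal have Euclidean norm at most $\sqrt m\,\mu(M)$;
- $\|M\|_F\le m\,\mu(M)$.

Directly from the definition,
$$\mu(M)\le\frac{\|M\|}{\sqrt\omega},\qquad\frac{|\operatorname{tr}M|}P\le\sqrt\omega\,\mu(M),\qquad\mu(vv^T)\le\max\Big\{\|v\|_\infty^2,\frac{\|v\|^2}m\Big\}.\tag{7}$$
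In particular $\mu(\Pi M)\le2\mu(M)$.

**Lemma 3 (Fluctuation of one round).** *Fix a symmetric $H$ with $\mu(H)\le1$ and $|\operatorname{tr}H|\le P\sqrt{\omega/d}$. Let*
$$N=\frac1{t\omega}\sum_{s\le B}(A_sHA_s-\mathbb E\,AHA).$$
*Then w.o.p. $\mu(N)\lesssim t^{-1/2}$ and $\|N\|\lesssim t^{-1/2}(1+\|H\|)$.*

**Lemma 4 (Invariant perturbations).** *Let $\Delta$ be a random symmetric matrix with $\|\Delta\|\le\delta$, whose law is invariant under conjugation by signed permutations. Fix $M$. With probability at least $1-\log^{-2}n$, we have $\mu(\Delta M)\lesssim\delta\mu(M)$ and, if $\operatorname{tr}M=0$, also $|\operatorname{tr}(\Delta M)|\lesssim\delta\sqrt m\,\mu(M)$.*

**Proposition 1 (The extractor returns the diagonal).** *Assume (6) with $0<\nu\le1$. Let $\epsilon\in[n^{-2},1]$, $\|L-I\|\le\epsilon/100$ and $t\ge(\nu\epsilon)^{-2}\log^Cn$. Put $\lambda=(\alpha/\tau^2)^J$. For each fixed $v$, w.o.p.*
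$$\big\|\lambda^{-1}\mathcal F(Lv)-\Pi\operatorname{diag}(vv^T)\big\|\le\epsilon\,\mu(vv^T).$$

*Proof.* **Step 1: Pass to the basis $L$.** Write $\mathsf M=LML^T$, $\mathsf A_j=\tau L\Sigma_jL^T$ and $\Sigma_j^{-1}=I+\Delta_j$. By (5), $\|\Sigma_j-I\|$ and $\|\Delta_j\|$ are $\lesssim(t\omega d)^{-1/2}$ w.o.p. Set $\Delta_j=0$ outside this event. The rows of $Y$ are i.i.d. and symmetric, so Lemma 4 applies to $\Delta_j$. Define
$$M^\circ=M-P^{-1}\operatorname{tr}(\Sigma_1^{-1}M)\Sigma_1,\qquad M'=\Sigma_1^{-1}M^\circ=\Pi M+\Pi(\Delta_1M),\qquad H=\operatorname{sym}(M'+M'\Delta_2).$$
By Lemma 2 and the identity $B\tau^2/p=t\omega$, the round (2) outputs $(\alpha/\tau^2)LM^+L^T$, where
$$M^+=\operatorname{diag}H+\frac\beta\alpha\operatorname{off}H+\frac{\tau^2}{p\alpha}\Big[N+\frac{p\gamma}{\tau^2}\operatorname{tr}(H)I+p(H-M^\circ)\Big].\tag{8}$$

**Step 2: Bound the errors in one round.** Call a matrix $E$ *small* if
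$$\mu(E)\lesssim t^{-1/2}\mu(M),\qquad\|E\|\lesssim t^{-1/2}(\mu(M)+\|M\|).$$
By (7), the bound $\|E\|\lesssim\sqrt{\omega/t}\,\mu(M)$ implies that $E$ is small. The following statements hold together with probability $1-O(\log^{-2}n)$.

By Lemma 4, used twice, $H-\Pi M$ is small. Since $\operatorname{tr}M'=0$, the lemma also gives
$$|\operatorname{tr}H|\lesssim\sqrt{P/(td)}\,\mu(M).$$
As $P\omega\ge1$, Lemma 3 applies to $H$ after division by $\tilde O(\mu(M))$. So $N$ is small.

Next, $\gamma\lesssim k/P^2$, so $p\gamma/\tau^2\lesssim d/P$. The trace term in (8) therefore has norm $\lesssim\sqrt{d/(tP)}\,\mu(M)$. It is small because $d/P\le p\le\omega$.

Finally,
$$M^\circ-\Pi M=-P^{-1}\operatorname{tr}(\Sigma_1^{-1}M)(\Sigma_1-I)-P^{-1}\operatorname{tr}(\Delta_1M)I.$$
This is small by the trace bound in (7).

Define $\mathcal TM=\Pi\operatorname{diag}M+(\beta/\alpha)\operatorname{off}M$. Since $\tau^2/(p\alpha)\le1/\nu$, we have shown that $M^+=\mathcal TM+E$, with
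$$\mu(E)\le\eta\,\mu(M),\qquad\|E\|\le\eta(\mu(M)+\|M\|),\qquad\eta\lesssim\frac1{\nu\sqrt t}.\tag{9}$$

**Step 3: Iterate.** With probability $1-o(1)$, (9) holds in all $J$ rounds. Normalize $M_0=vv^T$ so that $\mu(M_0)=1$. By (7), $\mu(\mathcal T^jM)\le2\mu(M)$ for all $j$. Expand
$$M_j=\mathcal T^jM_0+\sum_{i<j}\mathcal T^{j-1-i}E_i.$$
Since $6J\eta\le1$, induction gives $\mu(M_j)\le3$. The same expansion gives $\|\operatorname{diag}M_J-\Pi\operatorname{diag}M_0\|\le6J\eta$.

For $o_j=\|\operatorname{off}M_j\|$ we have $o_0\le P$ and
$$o_{j+1}\le\tfrac23o_j+2\eta(6+o_j)\le\tfrac34o_j+12\eta.$$
Thus $o_J\le n^{-2.4}+48\eta$. Conjugation by $L$ adds an error of at most $9\|L-I\|$. The total is at most $\epsilon/3$, and boosting finishes the proof. ∎

From now on $p\le1/4$. Take $\epsilon=\log^{-C_1}n$ and $B=(n/k+(r_L^2+r_R^2)/k^2)\log^{C_2}n$, choosing first $C_1$ and then $C_2$ large. The exponents hidden in $\lesssim$ do not depend on $C_1$ or $C_2$.

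**Proposition 2 (Every atom has a candidate).** *W.o.p., for each $i$ the list contains a vector within $\tilde O(\epsilon)$ of $\pm e_i$.*

*Proof.* **Step 1: Find a small subspace that nearly contains $e_i$.** A seed of $\mathcal F_1$ is $Lv$, where $v=YWR^Tg$. Given $Y$ and $K$, we have $v_a\sim\mathcal N(0,y_a^TKy_a)$. So w.o.p. $\|v\|_\infty^2\lesssim1/d$ and $v$ has $\tilde O(m)$ nonzero entries. By (7), $\mu(vv^T)\lesssim1/d$.

Also $\mathbb Ev_i^2=p/d$ and $\Pr(v_i\ne0)\le p$. Values below $1/(2d)$ contribute at most half of this mean, so $\Pr(v_i^2\ge1/(2d))\gtrsim p$. Since $Bp\ge t$, w.o.p. some seed has $v_i^2\ge1/(2d)$.

For this seed, Proposition 1 shows that the output equals $F=D+E$ up to a positive factor and a shift. Here $D=d\operatorname{diag}(vv^T)$ and $\|E\|\lesssim\epsilon$. Let $U$ be spanned by the eigenvectors of $F$ with eigenvalue above $1/4$. The algorithm tries this subspace, and $\dim U\lesssim m$ by Weyl's inequality. Projecting $(F-D_{ii}I)e_i=Ee_i$ onto $U^\perp$ gives $\operatorname{dist}(e_i,U)\le4\|E\|=o(1)$.

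**Step 2: Isolate $e_i$.** A seed in $U$ is $\operatorname{proj}_Ug=Lv$, with $g$ standard Gaussian in $\mathbb R^P$. W.o.p. $\|v\|_\infty\lesssim1$ and $\|v\|^2\lesssim m$, so $\mu(vv^T)\lesssim1$.

Write $v=g_ix+v'$, where $x=L^{-1}\operatorname{proj}_Ue_i$ satisfies $\|x-e_i\|=o(1)$. The vector $v'$ is independent of $g_i$, and its coordinates are Gaussian with variance at most $1+o(1)$. With probability at least $n^{-1.6}$,
$$3\log n\le g_i^2\le4\log n,\qquad|v_i'|\le1,\qquad\|v'\|_\infty^2\le2.5\log n.$$
W.o.p. this happens for one of the $n^2$ seeds. For that seed, $v_i^2\ge\max_{a\ne i}v_a^2+2$. Proposition 1 and the Davis–Kahan theorem give the claim. ∎

**Lemma 5 (Exact rounding).** *If $\hat l$ is fixed and within $\tilde O(\epsilon)$ of $\pm e_i$, then w.o.p. (3) has a unique solution. It is proportional to row $i$ of $L^{-1}$.*

**Lemma 6 (Selection).** *Let $\pi=\Pr(Z^Te_1\ne0)$. Then $\pi\gtrsim p$, and $\Pr(Z^Tu\ne0)\ge\frac32\pi$ for every $u$ with at least two nonzero coordinates.*

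By Proposition 2 and Lemma 5, the solutions of (3) include every row of $L^{-1}$ up to scale. Note that $X_s^Th\ne0$ exactly when $Z_s^TL^Th\ne0$. By Lemma 6 and Chernoff's bound, w.o.p. the true rows have counts below $\frac54\pi B$, and all other solutions have larger counts. So Stage III recovers $L$ exactly. The same argument recovers $R$, and the algorithm uses $\tilde O(B)$ samples. ∎

## VII. Proof of Theorem 2

In model (F) with $k\theta\le1/4$, Theorem 1 applies with $r=k\theta P$ and gives both parts. So assume $k\theta>1/4$, which always holds in model (U). In that model we take $Y=Z$ and $W=I$. We use $r=P$, so that $p=\omega=1$ and $d=P/k$.

**Lemma 7 (Moment gap).** *Condition (6) holds with $\nu=1/(4k\theta)$.*

### A. Approximate recovery

Let $\epsilon'=\epsilon\log^{-5}n$. By Lemmas 1 and 7, Proposition 1 applies at accuracy $\epsilon'$ with $B=\tilde O(\theta^2P^2/\epsilon^2)$. Apply one extractor to $n^2$ standard Gaussian seeds $Lv$. W.o.p. each has $\mu(vv^T)\le\|v\|_\infty^2\le\log^2n$.

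Call the difference of the two largest eigenvalues of an output its *gap*. Step 2 of Proposition 2, with $U=\mathbb R^P$, gives for every $i$ an output with gap at least $\lambda$ and top eigenvector near $\pm e_i$. Every gap is at most $2\lambda\log^2n$.

Keep the outputs whose gap is at least the largest gap divided by $2\log^2n$. This keeps an output for every $i$. Each kept gap is at least $\lambda/(2\log^2n)$. By Davis–Kahan, each kept top eigenvector is therefore within $O(\epsilon'\log^4n)$ of some $\pm e_i$.

A maximal subset of these vectors with pairwise inner products at most $1/2$ in absolute value has exactly one vector per atom. Repeating this for $R$ proves (a).

### B. Arbitrary accuracy

Let $\sigma_0^2=\mathbb EZ_{ij}^2=\tau/P$ and $z_0=\sigma_0/\sqrt\rho$. We use the following facts and their transposes, for fixed unit vectors $u,w$:
$$\Pr(Z_{ij}\ne0)\le\rho,\qquad|u^TZw|\lesssim z_0\ \text{ w.o.p.},\qquad\mathbb E\big[(u^TZw)^2\mathbf 1_{Z_{ij}\ne0}\big]\lesssim\rho\sigma_0^2\ \text{ if }u\perp e_i.\tag{10}$$
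They are immediate in (U). In (F), the first is a union bound. The second follows from (1), since $u^TYWw$ is a sum of $k$ independent terms of size $\tilde O(z_0)$ and total variance $\sigma_0^2$. For the third, condition on $W$. The rows of $Z$ are then independent, and w.o.p. $\Pr(Z_{ij}\ne0\mid W)\lesssim\theta(1+k\theta)\lesssim\rho$.

Let $h_i^*$ and $g_j^*$ be the rows of $L^{-1}$ and $R^{-1}$, scaled to unit length. Since $L$ and $R$ are close to $I$, part (a) provides estimates $h_i,g_j$ of these vectors with error $\delta=\log^{-C_1}n$, up to signs and order. We keep the batch size $B=\tilde O(\theta^2P^2)$.

**Step 1: Halve the error using new samples.** Suppose all errors are at most $\delta$, where $n^{-50}\le\delta\le\log^{-C_1}n$. By a semidefinite program, find $G$ with $\|G\|\le2$ whose columns are within $\delta$ of the $g_j$. The true vectors show that this is feasible. Put $\mathsf V_s=X_sG$ and
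$$h_i^+=h_i-\Big(\sum_s\mathsf V_s\mathsf V_s^T\Big)^{-1}\sum_s\mathsf V_s\operatorname{clip}(\mathsf V_s^Th_i).$$
Here clip truncates each coordinate at $\pm\delta z_0\log^{C_0}n$, where $C_0$ exceeds the exponent in (10).

Write $L^Th_i=u^*+x$, where $u^*=L^Th_i^*$ is a multiple of $e_i$ and $\|x\|=O(\delta)$. Similarly, $R^TG$ is a diagonal matrix plus a matrix $F$ whose columns have norm $O(\delta)$. Let $V=ZR^TG$. By (10), w.o.p. the coordinates with $Z_{ij}=0$ are not clipped, and
$$\operatorname{clip}(\mathsf V^Th_i)=V^Tx+F^TZ^Tu^*+\phi,\qquad|\phi_j|\lesssim\delta z_0\mathbf 1_{Z_{ij}\ne0}.$$
Hence
$$L^Th_i^+=u^*-\Big(\sum_sV_sV_s^T\Big)^{-1}\sum_s\xi_s,\qquad\xi=V(F^TZ^Tu^*+\phi).$$

We have $\mathbb EVV^T=\tau'I$ with $\tau'=(1+o(1))\tau$. By (1), $\sum V_sV_s^T$ equals $B\tau'I$ up to relative error $\tilde O((B\tau)^{-1/2})$. Also $\mathbb E\|F^TZ^Tu^*+\phi\|^2\lesssim\tau\delta^2$. This gives $\mathbb E\|\xi\|^2\lesssim\tau\delta^2$ and, by Cauchy–Schwarz, $\|\mathbb E\xi\|\lesssim\tau\delta$.

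For a unit vector $u\perp e_i$ we can do better. The term $u^TVF^TZ^Tu^*$ has mean zero, because it is odd in row $i$ of $Z$. So (10) and Cauchy–Schwarz give
$$|\mathbb E\langle u,\xi\rangle|\lesssim P\cdot\delta z_0\sqrt\rho\cdot\sqrt\rho\,\sigma_0=\tau\delta\sqrt\rho.$$
By Chebyshev's inequality, with probability at least $0.9$, the vector $L^Th_i^+$ equals $(1+o(1))u^*$ up to an error
$$\lesssim\delta\big(\sqrt\rho+(B\tau)^{-1/2}\big).$$
This is at most $\delta/100$. Normalizing and boosting gives error at most $\delta/2$ w.o.p. The $g_j$ are updated symmetrically. After $O(\log n)$ repetitions, all errors are at most $n^{-50}$.

**Step 2: Finish on one batch.** Take a new batch; its size is at most $n^3$. Given the supports and $W$, a nonzero entry of $Z$ is Gaussian. A standard Gaussian has absolute value below $n^{-8}$ with probability at most $n^{-8}$. Applying this to the entries of $W$ and then of $Z$, all nonzero code entries in the batch exceed $n^{-17}$ in absolute value with probability $1-O(n^{-3})$.

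Thresholding $|h_i^TX_sg_j|$ at $n^{-20}$ therefore reveals the zeros of every $Z_s$. The true vectors solve the quadratic system
$$h_i^TX_sg_j=0\ \text{ whenever }(Z_s)_{ij}=0,\qquad\|h_i\|^2=\|g_j\|^2=1.\tag{11}$$

Up to well-conditioned changes of coordinates, the derivative of the first group of equations at this solution maps $(E,F)$ to the entries of $EZ_s+Z_sF^T$ on the zeros of $Z_s$. It ignores the diagonals of $E$ and $F$.

For $E,F$ with zero diagonal, consider the expected squared norm of the image for one sample. All cross terms vanish by sign symmetry of rows and columns. By (10), the expectation lies between $\tau/2$ and $\tau$ times $\|E\|_F^2+\|F\|_F^2$. Each sample contributes a positive semidefinite form of norm $\tilde O(1)$ w.o.p. So (1) shows that their sum is at least $B\tau/4$ times the identity.

The norm equations control the diagonals of $E$ and $F$. Thus the Jacobian of (11) has smallest singular value at least a positive constant. Its second derivative has norm at most $n^5$. By Taylor's formula, a Gauss–Newton step takes a total error $e\le n^{-49}$ to $O(n^5e^2)$. The iteration reaches any accuracy without further samples, which proves (b). ∎

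## VIII. Proof of Theorem 3

**Lower bound.** Suppose $Sk<P$; the case $Sk<Q$ is symmetric. Draw $L$ with i.i.d. Gaussian entries. The columns of all the $Y_s$ span a proper subspace $V$. Reveal $R$, all factors, and the restriction of $L$ to $V$. These determine the data.

Choose $e_i\notin V$. Conditionally, $Le_i$ has a density on $\mathbb R^P$, so it lies on one of the $P$ output lines with probability zero. By Fubini's theorem, the algorithm fails almost surely for almost every $L$.

**Upper bound.** Take a batch of size $B=(P/k)\log^Cn$. For every subset that omits at most $2Bp$ samples, compute the common left kernel of its samples. List this kernel if it is a line. The list has at most $(B+1)^{2Bp}$ members.

W.o.p. row $i$ of $Y_s$ is nonzero for at most $2Bp$ samples. Apply (5), with $R=I$, to the other rows of the remaining samples. It shows that the common left kernel of their codes is spanned by $e_i$. So every row of $L^{-1}$ is listed.

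Now apply the selection rule on a new batch of size $B'$. By Lemma 6, a given line has its count on the wrong side of $\frac54\pi B'$ with probability at most $e^{-c\pi B'}$, where $\pi\gtrsim p$. A union bound over the list succeeds with $B'=\tilde O(B)$. The same argument applies to $R$. ∎

## IX. Conclusion

For invertible dictionaries and noiseless random factors that leave most atoms idle, the sample complexity of exact two-way dictionary recovery is inversely proportional to the rank, up to logarithms. A polynomial-time algorithm attains this rate once $k\ge r^2/n$. For equal-size dictionaries and very sparse Bernoulli–Gaussian codes of large rank, polylogarithmically many samples suffice. It remains open whether the term $r^2/k^2$ can be removed, and whether AODL has comparable guarantees.

## References

[1] B. Ma, A. Magner, M. McNeil and P. Bogdanov, "Multi-dictionary learning for low rank sparse coding," arXiv:2509.10033.

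[2] M. McNeil, L. Zhang and P. Bogdanov, "Temporal graph signal decomposition," KDD, 2021.

[3] S. Hawe, M. Seibert and M. Kleinsteuber, "Separable dictionary learning," CVPR, 2013.

[4] Z. Shakeri, W. Bajwa and A. Sarwate, "Minimax lower bounds on dictionary learning for tensor data," IEEE Trans. Inf. Theory, 2018.

[5] Z. Shakeri, A. Sarwate and W. Bajwa, "Identifiability of Kronecker-structured dictionaries for tensor data," IEEE J. Sel. Topics Signal Process., 2018.

[6] M. Ghassemi, Z. Shakeri, A. Sarwate and W. Bajwa, "Learning mixtures of separable dictionaries for tensor data: Analysis and algorithms," IEEE Trans. Signal Process., 2020.

[7] K. Lee, Y. Bresler and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071.

[8] D. Spielman, H. Wang and J. Wright, "Exact recovery of sparsely-used dictionaries," arXiv:1206.5882.

[9] K. Luh and V. Vu, "Dictionary learning with few samples and matrix concentration," arXiv:1503.08854.

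[10] R. Adamczak, "A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries," arXiv:1601.02049.

[11] J. Błasiok and J. Nelson, "An improved analysis of the ER-SpUD dictionary learning algorithm," arXiv:1602.05719.

[12] J. Sun, Q. Qu and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785.

[13] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672.

[14] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[15] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," IEE Proc. F, 1993.

[16] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855.

[17] T. C. Kwok, L. C. Lau and A. Ramachandran, "Spectral analysis of matrix scaling and operator scaling," FOCS, 2019.

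[18] C. Franks, R. Oliveira, A. Ramachandran and M. Walter, "Near optimal sample complexity for matrix and tensor normal models via geodesic convexity," arXiv:2110.07583.

[19] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," IEEE Trans. Inf. Theory, 2004.

[20] S. Arora, R. Ge, T. Ma and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," COLT, 2015.

[21] J. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[22] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," J. Mach. Learn. Res., 2016.

## Appendix: Omitted proofs of lemmas

### A. Proof of Lemma 1

Let $\overline{\operatorname{tr}}$ be the normalized trace, and let $\|x\|_2^2=\overline{\operatorname{tr}}(x^Tx)$. Define
$$\Psi(x)=\frac P{Bk}\sum_sZ_sxZ_s^T,\qquad\Psi'(x)=\frac Q{Bk}\sum_sZ_s^TxZ_s.$$
In terms of $a=L^TG_LL$, one pair of updates is $a^+=\Psi(\Psi'(a)^{-1})^{-1}$.

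**Step 1: Spectral gap.** The entries of $Z$ are uncorrelated with variance $k/(PQ)$. So $\mathbb E\Psi(x)=\overline{\operatorname{tr}}(x)I$. Apply (1) to the matrices $Z_s\otimes Z_s$, using $ZZ^T\otimes ZZ^T\preceq\|Z\|^2ZZ^T\otimes I$ and its transposed version. Here $b\lesssim1$ and $\sigma^2\lesssim Bk/\min\{P,Q\}$. Together with (1) for $Z_sZ_s^T$, this gives w.o.p., for all $x$,
$$\|\Psi(x)-\overline{\operatorname{tr}}(x)I\|_2\le\delta\|x\|_2,\qquad\|\Psi(I)-I\|\le\delta,\qquad\delta\lesssim\sqrt{n/(Bk)}.\tag{12}$$
The same holds for $\Psi'$.

**Step 2: Comparison with linear iterations.** For $x\succ0$, apply $\Psi$ blockwise to $\begin{pmatrix}x&I\\I&x^{-1}\end{pmatrix}\succeq0$. Taking a Schur complement gives Choi's inequality
$$\Psi(x)^{-1}\preceq\tilde\Psi(x^{-1}),\qquad\tilde\Psi(\cdot):=\Psi(I)^{-1}\Psi(\cdot)\Psi(I)^{-1}.$$
The same holds for $\Psi'$. Consequently
$$a^+\preceq\tilde\Psi\Psi'(a),\qquad(a^+)^{-1}\preceq\Psi\tilde\Psi'(a^{-1}).$$
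Each of these two composite maps $\Theta$ is linear and positive. Each satisfies (12) after enlarging $\delta$ by a constant factor.

For $x\succeq0$, write $x=\overline{\operatorname{tr}}(x)I+x_1$ and $\Theta(x_i)=c_iI+x_{i+1}$, with every $x_i$ traceless. By (12), $|c_i|$ and $\|x_{i+1}\|_2$ are at most $\delta^i\|x\|$. Therefore
$$\|\Theta^Jx\|\le(1+\delta)^J\big(\overline{\operatorname{tr}}\,x+2\delta\|x\|\big)+\sqrt P\,\delta^J\|x\|\le\overline{\operatorname{tr}}\,x+\delta'\|x\|,$$
where $\delta'=O(J\delta)$.

**Step 3: Contraction of the condition number.** Let $a$ have condition number $\kappa$. Kantorovich's inequality gives
$$\overline{\operatorname{tr}}(a)\,\overline{\operatorname{tr}}(a^{-1})\le\frac{(\kappa+1)^2}{4\kappa}\le1+\frac{\kappa-1}4.$$
By Step 2, after $J$ pairs of updates the condition number $\kappa'$ satisfies
$$\kappa'-1\le\frac{\kappa-1}4+3\delta'\kappa\le\frac{\kappa-1}2+3\delta'.$$
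Initially $\kappa\le\chi^2$. After $O(\log(n\chi))$ repetitions, $a=c(I+O(\delta'))$ for some $c>0$. By positivity, $R^TG_RR=\Psi'(a)^{-1}=c^{-1}(I+O(\delta'))$. These two matrices are the Gram matrices of the balanced dictionaries. ∎

### B. Proof of Lemma 2

Condition on $K$ and expand
$$(AHA)_{ij}=\sum_{c,e}H_{ce}(y_i^TKy_c)(y_e^TKy_j).\tag{13}$$
A term has nonzero mean only if each index occurs an even number of times. For $i\ne j$ this forces $\{c,e\}=\{i,j\}$, and the mean is $(T+\gamma)H_{ij}$. For $i=j$ it forces $c=e$, and the mean is $H_{ii}\mathbb E(y^TKy)^2+\gamma\sum_{c\ne i}H_{cc}$. This proves the formula.

We have $\gamma\le T$ and $\tau^2\le T$. Given $K$, the variable $y^TKy$ has mean $\operatorname{tr}K/P$ and is nonzero with probability at most $p$. By Cauchy–Schwarz, $\mathbb E(y^TKy)^2\ge T/p$.

For $p\le1/4$ it follows that $\alpha\ge3T-\tau^2$ and $\beta\le2T-\tau^2\le\frac23\alpha$. Also $\alpha\ge T/p-2T\ge\tau^2/(2p)$. ∎

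### C. Proof of Lemma 3

Split $\operatorname{off}H$ according to the first binary digit at which the row and column indices differ, and the value of that digit in the row index. This gives $O(\log n)$ *pieces* $H'$. Each is supported on $\mathcal I\times\mathcal I^c$ for some index set $\mathcal I$. Each is a direct sum of submatrices of $H$, so $\mu(H')\le1$ and $\|H'\|\le\|H\|$. We repeatedly use $p\le\omega$ and $1/d\le\omega$.

**Step 1: One sample satisfies $|(AHA)_{ij}|\lesssim\omega/d$ w.o.p.** Condition on $y_i,y_j$ and on $K$ with $\|K\|\lesssim1$. For $c\notin\{i,j\}$, the pairs $(\zeta_c,\zeta_c')=(y_i^TKy_c,\,y_c^TKy_j)$ are independent and centered. Their entries have size $\lesssim1/d$ and variance $\lesssim1/(dP)$. By (1), for fixed scalars or vectors $x_c$, w.o.p.
$$\Big\|\sum_c\zeta_cx_c\Big\|\lesssim\frac{(\sum_c\|x_c\|^2)^{1/2}}{\sqrt{dP}}+\frac{\max_c\|x_c\|}d.\tag{14}$$
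The same holds for $\zeta'$. For a row or column of $H$, the right side is at most $\sqrt{\omega/d}+1/d\le2\omega$.

We split (13) into four groups.

- The terms with $c,e\in\{i,j\}$ total $\lesssim1/d^2\le\omega/d$.
- The terms with exactly one of $c,e$ in $\{i,j\}$ total $\lesssim\omega/d$, by (14).
- The sum $\sum_cH_{cc}\zeta_c\zeta_c'$ has mean $\lesssim(|\operatorname{tr}H|+2)/(dP)\lesssim\omega/d$. By (1), its deviation is $\lesssim d^{-1}\sqrt{m/(dP)}+d^{-2}\lesssim\omega/d$.
- For a piece $H'$, the vector $x=H'\zeta'$ is independent of $(\zeta_c)_{c\in\mathcal I}$. By (14), $\|x\|_\infty\lesssim\omega$ and $\|x\|\lesssim m/\sqrt{dP}+\sqrt m/d\lesssim m/\sqrt{dP}$. One more use of (14) gives $|\zeta^Tx|\lesssim\omega/d$.

**Step 2: Bound $\mu(N)$.** The entry $(AHA)_{ij}$ vanishes unless $y_i$ and $y_j$ are both nonzero. This has probability at most $p^2$ for $i\ne j$, and at most $p$ for $i=j$. Since $B=t\omega d^2/p$, Step 1 and (1) give
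$$|N_{ij}|\lesssim\omega/\sqrt t\quad(i\ne j),\qquad|N_{ii}|\lesssim\sqrt{\omega/t}.$$
Summing squares over a row, the diagonal, or the whole matrix gives $\mu(N)\lesssim t^{-1/2}$.

**Step 3: One sample satisfies $\|Y^THY\|\lesssim h\sqrt{\omega/d}$ w.o.p., where $h=1+\|H\|$.** The diagonal of $H$ contributes $\sum_cH_{cc}y_cy_c^T$. Its mean has norm $|\operatorname{tr}H|/P\le\sqrt{\omega/d}$. For its deviation, use (1) with $b\lesssim1/d$ and $\sigma^2\lesssim m/(dP)=\omega/d$.

A piece $H'$ contributes $\sum_{c\in\mathcal I}y_cx_c^T$, where $x_c=\sum_{e\notin\mathcal I}H'_{ce}y_e$. By (4), w.o.p. $\|x_c\|\lesssim h/\sqrt d$, and the $k\times k$ matrix $\sum_cx_cx_c^T$ has norm $\lesssim h^2$. Condition on the rows outside $\mathcal I$. Then (1) applies with $b\lesssim h/d$ and $\sigma^2\lesssim\tau h^2\le h^2\omega/d$. This proves the claim.

**Step 4: Bound $\|N\|$.** Write $AHA=YK(Y^THY)KY^T$. By Step 3, w.o.p.
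$$\|AHA\|\lesssim h\omega,\qquad(AHA)^2\preceq\tilde O(h^2\omega/d)\,YY^T.$$
Since $\mathbb EYY^T=\tau I$, we may apply (1) with $\sigma^2\lesssim B\tau h^2\omega/d=t\omega^2h^2$. Dividing by $t\omega$ gives $\|N\|\lesssim h/\sqrt t$. ∎

### D. Proof of Lemma 4

Assume $\mu(M)=1$. Conjugate $\Delta$ by independent random signs, which preserves its law. Hoeffding's inequality then gives, w.o.p.,
$$(\Delta M)_{ij}^2\lesssim V_{ij}:=\sum_c\Delta_{ic}^2M_{cj}^2.$$
Every row and column of $\Delta$ has norm at most $\delta$. So the entries of $V$ are at most $\delta^2$, its row and column sums are at most $\delta^2m$, and its total sum is at most $\delta^2m^2$.

For the diagonal, permutation invariance gives $\mathbb E\Delta_{ic}^2\le\delta^2/(P-1)$ when $i\ne c$. Hence
$$\mathbb E\sum_iV_{ii}\le\delta^2m+\frac{\delta^2m^2}{P-1}\le3\delta^2m.$$
Markov's inequality proves the first claim.

Now suppose $\operatorname{tr}M=0$. By exchangeability,
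$$\mathbb E\Big(\sum_i\Delta_{ii}M_{ii}\Big)^2=(\mathbb E\Delta_{11}^2-\mathbb E\Delta_{11}\Delta_{22})\sum_iM_{ii}^2\le2\delta^2m.$$
The terms of $\sum_{i<c}\Delta_{ic}(M_{ic}+M_{ci})$ are uncorrelated by sign invariance. This sum has second moment at most $2\delta^2m^2/(P-1)\le4\delta^2m$. Markov's inequality proves the second claim. ∎

### E. Proof of Lemma 5

Rescale $\hat l$ so that $L^{-1}\hat l=e_i+a$, with $a\perp e_i$ and $\|a\|\lesssim\epsilon$. The feasible points of (3) are
$$L^Th=(1-\langle x,a\rangle)e_i+x,\qquad x\perp e_i.$$
We identify $e_i^\perp$ with $\mathbb R^{P-1}$. Let $q_s$ be row $i$ of $Z_sR^T$, and let $G_s$ consist of its other rows. The objective is
$$f(x)=\sum_s\big\|(1-\langle x,a\rangle)q_s+G_s^Tx\big\|.$$

Let $\mathcal I$ be the set of samples in which row $i$ of $Y_s$ is zero. W.o.p. $|\mathcal I^c|\le2Bp\le B/2$. Condition on such an $\mathcal I$; this does not change the law of the $G_s$. Put $\bar q_s=q_s/\|q_s\|$, or zero if $q_s=0$. By convexity,
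$$f(x)-f(0)\ge\langle w,x\rangle+\sum_{s\in\mathcal I}\|G_s^Tx\|,\qquad w=\sum_{s\notin\mathcal I}\big(G_s\bar q_s-\|q_s\|a\big).$$
The vectors $G_s\bar q_s$ are independent, centered, and of norm $\lesssim1$ w.o.p. Also $\|q_s\|\lesssim1/\sqrt d$. So w.o.p.
$$\|w\|\lesssim\sqrt{Bp}+\epsilon Bp/\sqrt d.$$

Let $\Sigma=\sum_{s\in\mathcal I}G_sG_s^T$ and $\Sigma_{-s}=\Sigma-G_sG_s^T$ for $s\in\mathcal I$. By (5), w.o.p. every $\Sigma_{-s}\succeq(B\tau/4)I$. Define
$$\psi_s=G_s^T\Sigma^{-1}w=(I+G_s^T\Sigma_{-s}^{-1}G_s)^{-1}G_s^T\Sigma_{-s}^{-1}w.$$
The vector $\Sigma_{-s}^{-1}w$ is independent of $G_s$. So (4) gives, w.o.p.,
$$\|\psi_s\|\le\|G_s^T\Sigma_{-s}^{-1}w\|\lesssim\frac{\|w\|}{\sqrt d\,B\tau}\lesssim(B\tau)^{-1/2}+\epsilon.$$
Thus $\|\psi_s\|\le1/2$. Since $w=\sum_{s\in\mathcal I}G_s\psi_s$, we obtain
$$f(x)-f(0)\ge\tfrac12\sum_{s\in\mathcal I}\|G_s^Tx\|.$$
This is positive for $x\ne0$, because $\Sigma\succ0$. ∎

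### F. Proof of Lemma 6

We have $\mathbb E\|Z^Te_1\|^2=p/d$, and $\|Z^Te_1\|^2\lesssim1/d$ w.o.p. Hence $\pi\gtrsim p$.

Condition on $W$ and let $\pi_W=\Pr(W^Ty\ne0\mid W)\le1/4$. Suppose $u_1u_2\ne0$, and let $\xi=u_1W^Ty_1+u_2W^Ty_2$. This vector is nonzero with probability between $2\pi_W(1-\pi_W)$ and $1/2$. So it takes any single value with probability at most $1-2\pi_W(1-\pi_W)$.

The other summands of $Z^Tu$ are conditionally independent of $\xi$. Therefore $\Pr(Z^Tu\ne0\mid W)\ge\frac32\pi_W$. Averaging over $W$ finishes the proof. ∎

### G. Proof of Lemma 7

We compute before truncation, which changes the moments negligibly. Let $D=\mathbb E\sum_jK_{jj}^2$. Then $D\ge k$, since $\mathbb E\operatorname{tr}K=k$. The entries of $y$ are independent, with variance $1/P$ and fourth moment $3/(\theta P^2)$. Hence
$$\alpha-\beta=\mathbb E(y^TKy)^2-T-2\gamma=\Big(\frac3\theta-3\Big)\frac D{P^2}\ge\max\Big\{\frac{9D}{P^2},\ \frac{2\tau^2}{k\theta}\Big\}.$$
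Also $P^2\beta=\operatorname{Var}(\operatorname{tr}K)+\mathbb E\|K\|_F^2$.

In model (U), $K=R^TR$ is deterministic and close to $I$, so $P^2\beta\le2k\le2D$.

In model (F), the $K_{jj}$ are independent, so $\operatorname{Var}(\operatorname{tr}K)\le D$. For $j\ne l$ we have $\mathbb EK_{jl}^2=\|R^TR\|_F^2/P^2\le2/P$. So $P^2\beta\le2D+2k\le4D$.

In both models $\beta\le\frac4{13}\alpha$ and $\alpha\ge2\tau^2/(k\theta)$. This gives (6), with room for the truncation error. ∎
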